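# A 3-approximation algorithm for balancing the stations of a bike hire system

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the static stations balancing problem, one truck of capacity $C$ must bring the number of bikes on each vertex $v$ of a graph from $x_v$ to $y_v$ along a shortest possible route. The problem is preemptive: bikes may be dropped at a station and collected later. Benchimol et al. gave a 9.5-approximation algorithm for a truck that returns to its starting station. The best ratio known since, due to He and Zhang, is 13/4; it is proved for bikes listed one by one and a freely chosen starting station.

We give a deterministic 3-approximation algorithm for the preemptive problem with return to the start. The starting station may be prescribed, and all numbers may be written in binary. If the truck has to finish at another prescribed station, the ratio is 4. For closed routes, the ratio drops to 5/2 when the starting station and all unbalanced stations hold at least $2C$ bikes in both the initial and the target state.

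## 1. Balancing with a single truck

The users of a bike hire system empty some stations and fill others. At night, when few bikes are in use, a truck can restore the desired distribution. Benchimol, Benchimol, Chappert, de la Taille, Laroche, Meunier and Robinet [3] formalized this task as the STATIC STATIONS BALANCING PROBLEM (SSBP).

A route can be long for two reasons. It has to reach all unbalanced stations, so it costs at least as much as a tree connecting them. It also has to carry the bikes, at most $C$ at a time, which gives a lower bound in terms of a minimum cost flow.

The known algorithms cut traveling salesman tours into pieces and then match the pieces. They pay for the tours, for the flow, and for moving the bikes to the points that are matched. We avoid this last cost. One minimum cost circulation decides both where full truckloads are formed and where they are sent, and it leaves less than a truckload on each edge of a spanning tree. We then show that the truck can perform all these transports in an order in which it never runs out of bikes, wherever it starts.

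## 2. Results, notation and plan

### 2.1. Earlier work and new results

When every station offers or requests one bike, the closed version of the SSBP is the preemptive $C$-delivery TSP. For the $C$-delivery TSP, Chalasani and Motwani [4] obtained the ratio 9.5. It was lowered to $7-3/C$ by Anily and Bramel [1], and to 5 (for even $C$) by Charikar, Khuller and Raghavachari [5]. Recently, He and Zhang [11] reached 13/4 for a truck that may choose where to start. Their route is non-preemptive, and the lower bounds they use also hold for preemptive routes.

Benchimol et al. [3, Theorem 3] made the algorithm of [4] polynomial for binary input. They obtained the ratio 9.5 when the prescribed initial and final stations $p$ and $q$ coincide, and indicated the ratio 31/3 when they differ. They also solved the problem on trees. Relaxations and computational methods are studied in [6]. For the related splittable vehicle routing problem, where all goods come from one depot, Zhao and Xiao [14] have obtained the ratio 2.

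Let OPT be the optimal value of the (preemptive) SSBP, and let $d$ be the shortest-path distance. We obtain the following guarantees in deterministic polynomial time.

- If $p=q$, a route of cost at most $3\,\mathrm{OPT}$ (Theorem 1). The ratio 3 also holds with a free start, and against a linear relaxation proposed in [3] (Proposition 1).
- For arbitrary $p$ and $q$, a route of cost at most $3\,\mathrm{OPT}+d(p,q)\le 4\,\mathrm{OPT}$ (Theorem 1).
- If $p=q$, and $\min(x_v,y_v)\ge 2C$ at $p$ and at every unbalanced station, a route of cost at most $\frac52\mathrm{OPT}$ (Theorem 2).

Our routes use the temporary drops that the SSBP allows. We claim no improvement of 13/4 for the non-preemptive problem.

Several ingredients have a history. For $p=q$, the lower bounds of Section 4 are known; see [11], which builds on [5]. Paying separately for connection and for transport goes back to Haimovich and Rinnooy Kan [9]. Hassin, Ravi and Salman [10] gather full loads along a tree when there is a single sink, and Lemma 2 does this for any number of sources and sinks. Serving a doubled tree in a suitable order is an idea found in [2] and in [3, Section 8], and Lemma 3 extends it to acyclic digraphs. Section 6 uses the parity correction of Christofides [7].

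### 2.2. Notation and tools

For a vector $w$ and a set $U$ of indices, put $w(U)=\sum_{u\in U}w_u$. The unit vector of a vertex $v$ is $\mathbf 1_v$. The edges with exactly one end in $U$ form the set $\delta(U)$. In a digraph, $\delta^+(v)$ and $\delta^-(v)$ are the sets of arcs leaving and entering $v$. A digraph is *connected* if its underlying graph is.

For a real vector $f$ on the arcs, with entries of any sign, let
$$(\partial f)_v=f(\delta^+(v))-f(\delta^-(v)).$$
An *$a$-flow* is a vector $f\ge0$ with $\partial f=a$. We use two standard facts [12].

**(F1)** Consider minimizing a linear function of $f$ subject to $\partial f=a$ and to lower and upper bounds on $f$. Suppose that $a$ and the finite bounds are integral and that the minimum exists. Then an integral optimal solution exists and can be found in polynomial time.

**(F2)** An $a$-flow decomposes into flows along directed cycles and along paths from $\{v:a_v>0\}$ to $\{v:a_v<0\}$. By cancelling cycles, an integral $a$-flow $f$ can be turned in polynomial time into an integral $a$-flow $g\le f$ with acyclic support.

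### 2.3. Plan

Section 3 defines the problem and Section 4 gives the lower bounds. The 3-approximation algorithm is in Section 5. Section 6 treats stations with a reserve of bikes, and Section 7 lists open questions.

## 3. The model

Let $G=(V,E)$ be a connected graph with nonnegative rational edge costs $c$, and let $C$ be a positive integer. A *state* $(w,u)$ consists of the numbers of bikes $w\in\mathbb Z_+^V$ and the position $u$ of the truck. A *move* along an edge $uv$ with integer *load* $\ell$, where $0\le\ell\le\min(C,w_u)$, leads to the state $(w-\ell\mathbf 1_u+\ell\mathbf 1_v,\,v)$ and costs $c_{uv}$. As in [3], the bikes on board are counted with the station at which the truck stands. A *route* is a sequence of moves.

**STATIC STATIONS BALANCING PROBLEM**

**Instance:** $G$, $c$, $C$ and two states $(x,p)$, $(y,q)$ with $x(V)=y(V)$.

**Task:** Find a cheapest route from $(x,p)$ to $(y,q)$.

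Put
$$b=x-y,\qquad \chi=\mathbf 1_p-\mathbf 1_q,\qquad S=\{p,q\}\cup\{v:b_v\ne0\}.$$
Thus $\chi=0$ when $p=q$. We assume $|S|\ge2$, since otherwise there is nothing to do. We regard $b$ and $\chi$ as vectors on $S$ when convenient.

Let $A_S$ be the set of ordered pairs of distinct vertices of $S$, with the shortest-path distance $d$ as cost. A *trip* along $(u,v)\in A_S$ carries a fixed load along a shortest path of $G$. It costs $d(u,v)$ and leaves the intermediate stations unchanged.

A route may need exponentially many moves [3, Section 3]. Our algorithms therefore output a polynomial-size list of trips and of repeated round trips, with the numbers of repetitions in binary. The cost and the first move, which is the output requested in [3], can be read from this list.

## 4. Lower bounds

Let $\tau$ be the cost of a minimum spanning tree of $(S,d)$. For $h\in\mathbb R_+^{A_S}$, write $d(h)=\sum d(u,v)h_{(u,v)}$. For $a\in\mathbb R^S$ with $a(S)=0$, put
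$$W(a)=\min\{d(h): h \text{ is an $a$-flow on } A_S\}.$$

**Lemma 1.** *The space $(S,d)$ has a Hamiltonian path of cost at most* OPT*. If $p=q$, it has a closed tour through all its points of cost at most* OPT*. Moreover,*
$$d(p,q)\le \mathrm{OPT},\qquad \tau\le\mathrm{OPT},\qquad W\!\left(\frac bC-\frac\chi2\right)\le\frac12\,\mathrm{OPT}.$$

*Proof.* Let an optimal route visit $p=v_0,v_1,\dots,v_N=q$, with loads $\ell_1,\dots,\ell_N$. It visits all of $S$, so shortcutting proves every claim except the last inequality. For that one, observe that
$$\sum_i \ell_i(\mathbf 1_{v_{i-1}}-\mathbf 1_{v_i})=b \qquad\text{and}\qquad \sum_i(\mathbf 1_{v_{i-1}}-\mathbf 1_{v_i})=\chi .$$
Hence
$$\sum_i\left(\frac{\ell_i}{C}-\frac12\right)(\mathbf 1_{v_{i-1}}-\mathbf 1_{v_i})=\frac bC-\frac\chi2 .$$
Send $|\ell_i/C-1/2|\le 1/2$ units along the $i$-th edge of the route, forward if $\ell_i\ge C/2$ and backward otherwise. This is a $(b/C-\chi/2)$-flow in $G$ of cost at most $\mathrm{OPT}/2$. The paths in its decomposition (F2) have both ends in $S$. Discarding the cycles and replacing each path by an arc of $A_S$ does not increase the cost. □

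## 5. A 3-approximation algorithm

### 5.1. Forming full loads

The first lemma splits the transport into two parts: shipments of exactly $K$ bikes, and amounts smaller than $K$ on the edges of a given tree. The shipments cost no more than an optimal fractional flow.

**Lemma 2.** *Let $T$ be an arbitrarily oriented spanning tree on $S$, and let $K>0$ be rational. One can compute in polynomial time $r\in\mathbb Q^T$, $h\in\mathbb Z_+^{A_S}$ and $\varepsilon\in\{0,1\}$ such that*
$$\partial r+K\,\partial h+K\varepsilon\chi=b,\qquad |r_e|<K\quad(e\in T),\qquad d(h)\le W\!\left(\frac bK-\frac\chi2\right).$$
*If $K$ is an integer, then $r$ is integral.*

*Proof.* For $e\in T$, let $U_e$ be the component of $T-e$ containing the tail of $e$, and put $\varphi_e=b(U_e)$. Since $b(S)=0$, the integral vector $\varphi$ satisfies $\partial\varphi=b$. Consider the following program in the variables $h$, $k$ and $\varepsilon$:
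$$
\begin{array}{ll}
\text{minimize} & d(h)\\
\text{subject to} & \partial h+\varepsilon\chi-\partial k=0,\\
& \lfloor\varphi_e/K\rfloor\le k_e\le\lceil\varphi_e/K\rceil\qquad(e\in T),\\
& h\ge0,\quad 0\le\varepsilon\le1 .
\end{array}\tag{1}
$$
This is a minimum cost circulation problem with integral bounds. The variable $k_e$ belongs to a reversed copy of $e$, and $\varepsilon$ belongs to an additional arc from $p$ to $q$ (a loop if $p=q$).

A feasible solution is given by $k=\varphi/K$, $\varepsilon=1/2$ and a cheapest $(b/K-\chi/2)$-flow $h$. By (F1), we can therefore compute an integral solution $(h,k,\varepsilon)$ with $d(h)\le W(b/K-\chi/2)$.

Put $r=\varphi-Kk$. The bounds on $k$ give $|r_e|<K$, and
$$\partial r=b-K\,\partial k=b-K\,\partial h-K\varepsilon\chi .$$
The last claim follows from the definition of $r$. □

### 5.2. Ordering the trips

A station may be unable to send its bikes before it has received others, so the transports cannot be performed in an arbitrary order.

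In what follows, a walk in a digraph may traverse arcs forward or backward. Call a walk *ordered* if

- it traverses every arc exactly once forward and exactly once backward, and
- at every vertex $v$, all arcs entering $v$ are traversed forward before any arc leaving $v$ is traversed forward.

**Lemma 3.** *Let $D$ be a connected acyclic digraph and let $s$ be any vertex. Then $D$ has an ordered closed walk starting at $s$. If an arc entering $s$ is prescribed, the walk can be chosen to begin with the backward traversal of that arc. Such a walk can be found in polynomial time.*

*Proof.* We use induction on the number of vertices. For one vertex, take the walk of length zero.

Otherwise, let $t$ be a vertex with no leaving arc, and let $D_1,\dots,D_j$ be the connected components of $D-t$. Each component sends at least one arc to $t$. If $s\ne t$, number the components so that $s\in D_1$, and put $s_1=s$. For each component $D_i$ that does not contain $s$, select an arc $a_i=(s_i,t)$ with $s_i\in D_i$. If $s=t$ and an arc is prescribed, arrange that this arc is $a_1$.

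By induction, $D_i$ has an ordered closed walk $P_i$ starting at $s_i$. This walk visits every vertex of $D_i$. If $s\ne t$ and an arc is prescribed, that arc lies in $D_1$, and we let $P_1$ begin with its backward traversal.

For every unselected arc $(u,t)$ with $u\in D_i$, insert the detour $u,t,u$ along this arc at the last occurrence of $u$ in $P_i$. Call the resulting walk $P_i'$. When $s\notin D_i$, let $Q_i$ be the closed walk at $t$ consisting of $a_i$ backward, then $P'_i$, then $a_i$ forward. Now assemble the walk as follows.

- If $s=t$, take $Q_1Q_2\cdots Q_j$.
- If $s\ne t$, no arc from $D_1$ was selected, so $P_1'$ visits $t$. Take $P_1'$ and insert $Q_2\cdots Q_j$ at one of these visits.

Every arc is traversed once in each direction. The ordering condition is void at $t$. Consider $u\in D_i$. All arcs entering $u$ lie in $D_i$, and their forward traversals are completed by the last occurrence of $u$ in $P_i$. They therefore precede the forward traversal of any arc from $u$ to $t$, selected or not. They also precede the forward traversals of the other arcs leaving $u$, because the steps of $P_i$ keep their relative order. Hence the walk is ordered.

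Suppose that an arc is prescribed. If $s=t$, the first step is $a_1$ backward, as required. If $s\ne t$, then $P_1$ is closed and has positive length, so its initial vertex is not the last occurrence of $s$. Nothing is inserted before its first step.

Finally, each recursive call removes one vertex, and the walk has two steps per arc. The construction is thus polynomial. □

**Lemma 4.** *Let $D=(S,A)$ be a connected acyclic digraph with $A\subseteq A_S$. Let $m_a\ge1$ be integers, and let $g$ be an integral $b$-flow on $A$ with $g_a\le Cm_a$ for all $a\in A$. For every $s\in S$, one can compute in polynomial time a route from $(x,s)$ to $(y,s)$ of cost $2\sum_{a\in A}d(a)m_a$. Given an arc $(u,s)\in A$, the route can be made to begin with an empty trip from $s$ to $u$.*

*Proof.* Follow the walk of Lemma 3. Each backward traversal becomes an empty trip. The forward traversal of $a$ becomes $m_a$ forward trips, separated by $m_a-1$ empty returns. Each forward trip carries $C$ bikes or what remains of $g_a$, whichever is smaller. These trips carry $g_a$ bikes in total. They are described by a constant number of loads and repetition counts.

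Since the walk is ordered, a vertex $v$ receives all its incoming bikes before it sends any. At that time it holds
$$x_v+g(\delta^-(v))=y_v+g(\delta^+(v))$$
bikes. So all its outgoing trips are possible, and it ends with $y_v$ bikes. Each arc $a$ is traveled $2m_a$ times. □

### 5.3. The algorithm

**Step 1.** Compute a minimum spanning tree $T$ of $(S,d)$ and orient it arbitrarily. Apply Lemma 2 with $K=C$ to get $r$, $h$ and $\varepsilon$. For each unordered pair $uv$ of vertices of $S$, put
$$m_{uv}=h_{(u,v)}+h_{(v,u)}+\begin{cases}1&\text{if $uv$ is an edge of $T$,}\\0&\text{otherwise.}\end{cases}$$
Let $L=\sum_{uv}d(u,v)m_{uv}=\tau+d(h)$.

**Step 2.** Build a flow $f$ on $A_S$, starting from $Ch$. For each $e\in T$, add $|r_e|$ on $e$ if $r_e\ge 0$, and on the reverse of $e$ otherwise. If $p\ne q$, add $C\varepsilon$ on $(p,q)$. By Lemma 2, $f$ is an integral $b$-flow. It satisfies
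$$f_{(u,v)}\le Cm_{uv}\tag{2}$$
on every arc except possibly $(p,q)$, where $f_{(p,q)}\le C(m_{pq}+1)$.

**Step 3.** By (F2), compute an integral $b$-flow $g\le f$ with acyclic support. Choose a strict linear order $\prec$ on $S$ such that $g_{(u,v)}>0$ implies $u\prec v$. If $p\prec q$, increase $m_{pq}$ by one. Now $g$ satisfies (2) on every arc, because $g_{(p,q)}=0$ when $q\prec p$. Put
$$A=\{(u,v):u\prec v,\ m_{uv}\ge1\}.$$
The digraph $(S,A)$ is acyclic and contains the support of $g$. It is connected, since it contains an orientation of $T$. Thus Lemma 4 applies.

**Step 4.** There are three cases.

- If $p=q$, apply Lemma 4 with $s=p$. The cost is $2L$.
- If $q\prec p$, apply Lemma 4 with $s=p$ and append an empty trip to $q$. The cost is $2L+d(p,q)$.
- If $p\prec q$, then $(p,q)\in A$. Apply Lemma 4 with $s=q$, beginning with the empty trip from $q$ to $p$. After this trip the state is $(x,p)$. Deleting it leaves a route from $(x,p)$ to $(y,q)$ of cost $2(L+d(p,q))-d(p,q)$.

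In all cases the route costs $\mathrm{SOL}=2L+d(p,q)$. Lemma 2 then gives
$$\mathrm{SOL}\le 2\tau+2W\!\left(\frac bC-\frac\chi2\right)+d(p,q).\tag{3}$$

**Theorem 1.** *There is a deterministic algorithm, polynomial in the binary size of the input, that finds a route of cost at most $3\,\mathrm{OPT}+d(p,q)$ for the (preemptive) SSBP. It is a 3-approximation algorithm when $p=q$, and a 4-approximation algorithm in general.*

*Proof.* The bounds follow from (3) and Lemma 1. The algorithm computes shortest paths, one spanning tree and one minimum cost circulation. It then cancels at most $|S|^2$ cycles and applies Lemma 4 once. All these steps are polynomial. □

**Remark 1.** Suppose that the route is closed and that its start is free, as in [11]. Run the algorithm with $p=q$ equal to any unbalanced station. Then $S$ is the set of unbalanced stations, and the proof of Lemma 1 applies to every closed balancing route, wherever it starts. The ratio is again 3.

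**Remark 2.** For $p=q$, inequality (3) gives $\mathrm{OPT}\le2\tau+2W(b/C)$. Neither coefficient can be lowered, even at the price of raising the other. Indeed, take one edge of cost 1, across which $kC+1$ bikes must be sent from $p$. Then $\mathrm{OPT}=2k+2$, $\tau=1$ and $W(b/C)=k+1/C$. For the first coefficient, take $k=0$ and let $C\to\infty$. For the second, let $k\to\infty$.

### 5.4. Comparison with the linear relaxation

Let $p=q$. Dropping integrality, parity and the ceilings from the program of [3, Section 6] gives the following lower bound on OPT:
$$
\begin{array}{lll}
\mathrm{LP}=\min & \sum_{e\in E}c_ez_e\\
\text{subject to} & z(\delta(U))\ge2 & (U\subseteq V,\ \emptyset\ne U\cap S\ne S),\\
& z(\delta(U))\ge 2|b(U)|/C & (U\subseteq V),\\
& z\ge0.
\end{array}
$$

**Proposition 1.** *If $p=q$, the route of Theorem 1 costs at most $3\,\mathrm{LP}$.*

*Proof.* Let $z$ be optimal. The vector $z/2$ is feasible for the undirected cut relaxation of the Steiner tree problem with terminals $S$. A minimum spanning tree of the terminals, in the shortest-path metric, costs at most twice the value of that relaxation [8]. Hence $\tau\le\mathrm{LP}$.

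By the second family of constraints and the max-flow min-cut theorem, $G$ carries a $(b/C)$-flow that uses each edge $e$ in one direction only, with value at most $z_e/2$. As in Lemma 1, this gives $W(b/C)\le\mathrm{LP}/2$. Now apply (3). □

## 6. Stations with a reserve of bikes

Traveling each tree edge twice is what allows us to order the trips. If the stations have spare bikes to lend, the order no longer matters, and a matching can replace the second copy of the tree.

We use the following theorem of Singh and Lau [13]. Given edge costs and feasible integer degree bounds $B_v$, one can find in polynomial time a spanning tree with degrees at most $B_v+1$ that costs no more than a cheapest spanning tree with degrees at most $B_v$.

**Theorem 2.** *The (preemptive) SSBP has a deterministic polynomial time 5/2-approximation algorithm on instances with $p=q$ and $\min(x_v,y_v)\ge2C$ for all $v\in S$.*

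*Proof.* *The walk.* By Lemma 1 and [13] with $B_v=2$, we can find a spanning tree $T$ on $S$ with maximum degree at most 3 and cost at most OPT. Orient it and apply Lemma 2 with $K=C/2$. Since $\chi=0$, we get
$$\partial r+\tfrac C2\,\partial h=b,\qquad |r_e|<C/2,\qquad d(h)\le 2W(b/C)\le\mathrm{OPT}.$$
Replace $h$ by an optimal integral solution of the transportation problem with the same $\partial h$ that uses only arcs from $\{\partial h>0\}$ to $\{\partial h<0\}$. By (F1), (F2) and the triangle inequality, the cost does not increase. No vertex now has both an entering and a leaving arc in the support of $h$.

Take $T$ together with $h_a$ copies of each arc $a$, and ignore directions. Add a minimum cost perfect matching $J$ on the vertices of odd degree. Shortcutting the tour of Lemma 1 to these vertices gives two perfect matchings, so $J$ costs at most $\mathrm{OPT}/2$. The resulting multigraph is connected and Eulerian, and costs at most $\frac52\mathrm{OPT}$.

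The truck follows an Eulerian tour from $p$. To describe one in polynomial size, set aside pairs of copies of each arc $a$ with $h_a>0$ until one or two copies remain. Find an Eulerian tour of what is left, and insert the pairs as repeated round trips.

*The loads.* Assign loads to the trips as follows.

- A copy of an arc of $h$ has load $C$ if it is traversed forward, and $0$ otherwise.
- An arc $e\in T$ has load $C/2+r_e$ if it is traversed forward, and $C/2-r_e$ otherwise.
- An edge of $J$ has load $C/2$.

All loads lie in $[0,C]$. A constant load $C/2$ along a closed walk is a circulation, so the net outflow of these loads is $\partial r+\frac C2\partial h=b$.

The loads on the copies of arcs of $h$ are integers. Hence the loads on $T$ and $J$ have integral net outflow at each vertex. By (F1), each of them can be rounded up or down to an integer without changing any net outflow.

*Feasibility.* It remains to show that no station $v\in S$ is left with a negative number of bikes. A trip with load $\ell$ *contributes* $\ell-C/2$ to the vertex it leaves and $C/2-\ell$ to the vertex it enters. The contributions to $v$ sum to $b_v$.

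Consider the moment just after a departure from $v$. Let $\sigma$ be the sum of the contributions to $v$ so far, and let $\sigma'=b_v-\sigma$ be the sum of the remaining ones. The number of departures from $v$ so far exceeds the number of arrivals by $\eta$, where $\eta=1$ if $v=p$ and $\eta=0$ otherwise. The number of bikes at $v$ is therefore
$$x_v-\sigma-\eta\frac C2\;=\;y_v+\sigma'-\eta\frac C2.\tag{4}$$

At most three edges of $T$ meet $v$, and each contributes at most $C/2$ in absolute value. At most one edge of $J$ meets $v$, and it contributes at most $1/2$ in absolute value. A copy of an arc of $h$ contributes $C/2$ to its tail and $-C/2$ to its head, whichever way it is traversed.

If no arc of $h$ leaves $v$, then $\sigma\le 3C/2+1/2$. Otherwise no arc of $h$ enters $v$, and $\sigma'\ge-3C/2-1/2$. In both cases, (4) is at least
$$\min(x_v,y_v)-2C-\tfrac12\ge-\tfrac12 .$$
Since (4) is an integer, it is nonnegative. □

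## 7. Open questions

### 7.1. Closed routes without a reserve

In Theorem 2, the reserve serves only to keep the stocks nonnegative during the route. Is the ratio 5/2 attainable without it?

### 7.2. Distinct endpoints

Can the term $d(p,q)$ be removed from Theorem 1?

### 7.3. Routes without drops

Lemma 4 stores bikes at intermediate stations. We do not know whether the non-preemptive problem also has a 3-approximation algorithm.
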